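\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,mathtools}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\Atop}{A_{\mathrm{top}}}

\title{\LARGE \bf Data-Based Moving Horizon Estimation for Generic Low-Dimensional Fleets of Linear Systems: State Measurements on Two Units Suffice}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Data-based moving horizon estimation (MHE) obtains physical state coordinates from offline state measurements, which have to be repeated for every unit of a product whose parameters vary. We consider a fleet of minimal linear systems with $n$ states, $m$ inputs and $p$ outputs. Their matrices are unknown polynomials of degree $\delta$ in $r$ unknown parameters, and $n$, $r$, $\delta$ are known. For a generic and sufficiently large fleet with $|m-p|\le\delta n/2$ and noise-free, persistently exciting offline data, we prove a sharp threshold. If $r<n(m+p)$, state measurements on one unit (two if $m=p=1$) and input/output data of all units give a robustly globally exponentially stable estimator of the physical state of every unit. If $r=n(m+p)$, more than $r$ units must be measured, and if $r>n(m+p)$, all of them. We also give explicit conditions under which two units suffice for a structured family.
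\end{abstract}

\section{INTRODUCTION}
Monitoring a plant requires estimates of physical variables such as temperatures or concentrations. Moving horizon estimation (MHE) is a standard way to compute them under constraints \cite{Rawlings}. Wolff, Lopez and M\"uller \cite{Wolff} used the fundamental lemma \cite{Willems} to replace the model of a linear system by one recorded trajectory, and proved robust global exponential stability (RGES) of the resulting MHE. Later work admits noisy offline data \cite{Wolff2} and infrequent state samples \cite{Duan}.

These schemes, like the observer in \cite{Turan}, need offline measurements of the state. The reason is that input/output data fix a realization only up to a similarity transformation, compare also the lower bound in \cite{Ye}. In \cite{Wolff}, the requirement is justified by manufactured products that can be examined in a laboratory. However, the units of a product differ. Each has its own matrices and its own unknown transformation, so the guarantee requires a laboratory session for every unit. This raises the question of how many units really have to be measured.

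Existing approaches presuppose more knowledge. Gray-box identification recovers physical coordinates when the parametrization of the matrices is known \cite{Yu}. Joint learning of related systems finds an unknown low-dimensional family, but from the states of all its members \cite{Modi}. The closest problem is that of making local models of a linear parameter-varying (LPV) system coherent. Even with measured parameters, local models do not determine a common state basis without structural assumptions \cite{Zhang}, and LPV systems with equal frozen behavior need not be equivalent \cite{Alkhoury}.

Here, we assume that the matrices depend polynomially on $r$ parameters. Neither the polynomials nor the parameters of any unit are known. The main contribution concerns generic, sufficiently large fleets with noise-free offline data, under a mild restriction on $|m-p|$. If $r<n(m+p)$, one measured unit determines the physical coordinates of all units, and exactly two are needed if $m=p=1$. This number does not grow with the size of the fleet or the complexity of the family. The threshold is sharp: above $n(m+p)$, even knowing the family does not help. In addition, we treat structured families under explicit conditions. For $r<n$ and $m+p\ge3$, we give a procedure of polynomial size when $r$ and the degree are fixed.

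The main difficulty is to exclude a second family that explains the data through a nonlinear change of the hidden parameters. We do so by a Jacobian estimate modeled on the Noether--Fano method \cite{Kollar}. Once the parameters are aligned, we use the description of realizations over rings by lattices \cite{Sontag} and the classical correspondence between matrices and ideals \cite{Latimer}. A related finiteness theorem for matrix pencils with known parametrization is proved in \cite{Reichstein}.

Section~\ref{sec:setup} describes the setup. Section~\ref{sec:main} contains the scheme, the results and their proofs. Sections~\ref{sec:example} and~\ref{sec:conclusion} give an example and conclusions.

\section{Preliminaries and Setup}
\label{sec:setup}
We write $a_+=\max(a,0)$. The Hankel matrix of depth $L$ of a finite sequence $u$ is $H_L(u)$, and $u$ is persistently exciting of order $L$ if $H_L(u)$ has full row rank. A statement holds for \emph{generic} values if it holds outside a proper algebraic subset.

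\begin{theorem}
\label{thm:willems}
(\cite{Willems}) Let $(u^d,y^d)$ be a trajectory of a controllable linear system of order $n$, with $u^d$ persistently exciting of order $L+n$. Then the columns of $[H_L(u^d)^\top\ H_L(y^d)^\top]^\top$ span exactly its input/output trajectories of length $L$.
\end{theorem}

Consider triples $\Sigma=(A,B,C)$ with $n$ states, $m$ inputs and $p$ outputs. They form a space of dimension $q$, where
\begin{equation*}
d\coloneqq n(m+p),\qquad q\coloneqq n^2+d .
\end{equation*}
Similarity and the Markov parameters are denoted by
\begin{align*}
T\cdot\Sigma&=(TAT^{-1},TB,CT^{-1}),\\
\pi(\Sigma)&=(CB,CAB,\dots,CA^{2n-1}B).
\end{align*}
We use the following classical fact, valid over any field. If $\Sigma$ is minimal and $\Sigma'$ is a triple of the same size with $\pi(\Sigma')=\pi(\Sigma)$, then $\Sigma'=T\cdot\Sigma$ for a unique $T$. Thus the fiber of $\pi$ through a minimal triple has codimension $d$, and $\pi$ has generic rank $d$.

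Fix $r,\delta\ge1$. A \emph{family} is a polynomial map $\Theta(\theta)=(A(\theta),B(\theta),C(\theta))$ of degree at most $\delta$ in $r$ variables. It has
\begin{equation*}
M\coloneqq q\binom{r+\delta}{\delta}
\end{equation*}
coefficients. The homogeneous part of degree $\delta$ of $A(\theta)$ is $\Atop(\theta)$.

A \emph{fleet} consists of $K$ units
\begin{subequations}
\label{eq:unit}
\begin{align}
x(t+1)&=A_kx(t)+B_ku(t),\\
\tilde y(t)&=C_kx(t)+D_ku(t)+v(t),
\end{align}
\end{subequations}
where $x$ is the physical state and $v$ is measurement noise.

\begin{assumption}
\label{ass:fleet}
Each $\Sigma_k=(A_k,B_k,C_k)$ is minimal, and $\Sigma_k=\Theta(\theta^{(k)})$ for a real family $\Theta$ and points $\theta^{(k)}\in\R^r$. The integers $n$, $r$, $\delta$ are known, whereas $\Theta$, $\theta^{(k)}$ and $D_k$ are unknown.
\end{assumption}

This assumption is in force throughout. In the offline phase, every unit supplies a noise-free trajectory $(u^d_k,y^d_k)$ whose input is persistently exciting of order $\max(L,n+1)+n$, where $L$ is the estimation horizon. By Theorem~\ref{thm:willems}, this trajectory determines all trajectories of length $n+1$. Hence it determines $D_k$, some minimal realization $\hat\Sigma_k$, and the offline state sequence $\xi_k$ of that realization. The physical sequence is $T_k\xi_k$, where $T_k\cdot\hat\Sigma_k=\Sigma_k$ and $T_k$ is unknown.

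The first $P$ units are \emph{prototypes}. Their states are measured at $n$ offline instants at which they are linearly independent. This amounts to knowing $T_k$, or equivalently $\Sigma_k$, for $k\le P$. In the online phase, only $u$ and $\tilde y$ are available.

\section{Data-Based MHE for a Fleet}
\label{sec:main}
The scheme begins with an offline calibration: find a real family $\Theta'$ and points $\eta^{(k)}\in\R^r$ such that
\begin{subequations}
\label{eq:cal}
\begin{align}
\pi(\Theta'(\eta^{(k)}))&=\pi(\hat\Sigma_k), &&k\le K,\\
\Theta'(\eta^{(k)})&=\Sigma_k, &&k\le P. \label{eq:proto}
\end{align}
\end{subequations}
The true fleet is a solution. For $\delta=1$, the problem asks for state coordinates in which all $K$ triples lie in an affine subspace of dimension at most $r$.

Define $T'_k$ by $T'_k\cdot\hat\Sigma_k=\Theta'(\eta^{(k)})$ and let $x^d_k=T'_k\xi_k$. Online, unit $k$ runs the MHE of \cite{Wolff} with this computed sequence in place of a measured one. At time $t\ge L$, it solves
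\begin{subequations}
\label{eq:mhe}
\begin{align}
\min_{\alpha,\bar x,\sigma}\ &\rho|\bar x(t-L+1)-\hat x(t-L+1)|^2+|\sigma|^2\\
\text{s.t. }&\begin{bmatrix}H_L(u^d_k)\\H_L(y^d_k)\\H_L(x^d_k)\end{bmatrix}\alpha=
\begin{bmatrix}u_{[t-L+1,t]}\\ \tilde y_{[t-L+1,t]}-\sigma\\ \bar x_{[t-L+1,t]}\end{bmatrix}
\end{align}
\end{subequations}
with all $\bar x(j)$ in a closed set $\mathcal X$ that contains the true states, and sets $\hat x(t)=\bar x(t)$. For $t<L$, the window $[0,t]$ and a prior $\hat x_0$ are used.

\begin{definition}
An estimator is RGES if there are $c\ge1$ and $\lambda\in(0,1)$ such that, for all $x(0)$, $\hat x_0$, $u$, $v$ and $t$,
\begin{equation*}
|x(t)-\hat x(t)|\le c\max\Big\{\lambda^t|x(0)-\hat x_0|,\ \max_{j\le t}\lambda^{t-j}|v(j)|\Big\}.
\end{equation*}
\end{definition}

\begin{definition}
The fleet is \emph{calibrated} by $P$ prototypes if every solution of (\ref{eq:cal}) satisfies $\Theta'(\eta^{(k)})=\Sigma_k$ for all $k$. The least such $P$ is denoted by $P^\star$.
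\end{definition}

This property is both sufficient and necessary for estimation.

\begin{proposition}
\label{prop:rges}
If the fleet is calibrated, then for each unit there are $L_0$ and $\rho>0$ such that (\ref{eq:mhe}) is RGES for $L\ge L_0$. If it is not calibrated and $\mathcal X=\R^n$, then for some unit no estimator is RGES in all fleets that produce the same offline data.
\end{proposition}

\textbf{Proof:} In the first case, $x^d_k$ is the true state sequence. By \cite[Theorem 2]{Wolff}, the stated $L_0$ and $\rho$ exist for every controllable and detectable system with exact input, output and state data that are persistently exciting of order $L+n$.

In the second case, some solution has $\Theta'(\eta^{(k)})=T\cdot\Sigma_k$ with $T\ne I$. It defines a second fleet with the same offline data. For $v=0$, the trajectories $x$ and $Tx$ of unit $k$ in the two fleets produce the same online data. By controllability, we can choose the input such that $(T-I)x(t)\not\to0$. No estimate converges to both. \hfill$\blacksquare$

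The following theorem is the main result.

\begin{theorem}
\label{thm:main}
\textit{(Number of prototypes)} Let $|m-p|\le\delta n/2$ and $K>M$. For generic $(\Theta,\theta^{(1)},\dots,\theta^{(K)})$, the following holds.
\begin{itemize}
\item[(i)] If $r<d$, then $P^\star=1$ for $m+p\ge3$ and $P^\star=2$ for $m=p=1$. Moreover, $(\Sigma_1,\dots,\Sigma_K)$ is a rational function of the right-hand sides of (\ref{eq:cal}) with $P=P^\star$. This function is regular at the true data.
\item[(ii)] If $r=d$, then $P^\star\ge\binom{r+\delta}{\delta}$.
\item[(iii)] If $r>d$, then $P^\star=K$, even if $\Theta$ is known.
\end{itemize}
\end{theorem}

Physical families are often not generic, for instance because $A$ is sparse or $B$ and $C$ are constant. For these we use the following conditions.

\begin{assumption}
\label{ass:inj}
For generic $\theta\in\C^r$, the triple $\Theta(\theta)$ is minimal, and no other point of $\C^r$ gives the same Markov parameters.
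\end{assumption}

\begin{assumption}
\label{ass:spec}
The polynomial $\chi(z,\theta)=\det(zI-A(\theta))$ and its gradient vanish together only on a subset of $\C^{r+1}$ of dimension at most $r-2$ (empty if $r=1$). Furthermore, $\Atop(\theta)$ has distinct eigenvalues for some $\theta$.
\end{assumption}

\begin{assumption}
\label{ass:nil}
$\Atop(\theta)$ is not nilpotent for any $\theta\in\C^r\setminus\{0\}$.
\end{assumption}

\begin{theorem}
\label{thm:struct}
\textit{(Structured families)} Let $\Theta$ satisfy Assumptions~\ref{ass:inj}--\ref{ass:nil} and let $K>M$. Then $P^\star\le2$ for generic $\theta^{(1)},\dots,\theta^{(K)}$.
\end{theorem}

Assumption~\ref{ass:nil} forces $r\le n$, so Theorem~\ref{thm:main} needs a further argument, given in Lemma~\ref{lem:jac}. In both proofs, we first show that any solution of (\ref{eq:cal}) finds the hidden parameters up to an affine map. We then study the remaining similarity. We work over $\C$ and admit complex solutions, which only strengthens the uniqueness statements.

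\subsection{Recovering the hidden parameters}
A polynomial map is \emph{generically injective} if its fiber through a generic point consists of that point alone.

\begin{lemma}
\label{lem:finite}
Let $\Phi,\Phi':\C^r\to\C^s$ be polynomial, with $\Phi$ generically injective and defined over a finitely generated field $F\subset\C$. Suppose that the coordinates of $\theta^{(1)},\dots,\theta^{(K)}$ are algebraically independent over $F$, and that the coefficients of $\Phi'$ generate an extension $F'$ of $F$ of transcendence degree less than $K$. If $\Phi'(\eta^{(k)})=\Phi(\theta^{(k)})$ for all $k$, then $\Phi'=\Phi\circ\psi$ for a dominant rational self-map $\psi$ of $\C^r$. If $\psi$ is affine, then $\psi(\eta^{(k)})=\theta^{(k)}$.
\end{lemma}

\textbf{Proof:} Some $\theta^{(k)}$ has algebraically independent coordinates over $F'$. Otherwise all $Kr$ coordinates would have transcendence degree less than $K+K(r-1)$ over $F$. The closure $V'$ of the image of $\Phi'$ is defined by polynomials over $F'$. These vanish at $\Phi(\theta^{(k)})$, and hence on the closure $V$ of the image of $\Phi$. Since $\dim V=r$ and $V'$ is irreducible of dimension at most $r$, we get $V=V'$.

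In characteristic zero, a generically injective map has a rational inverse on $V$. Set $\psi=\Phi^{-1}\circ\Phi'$. The last claim holds because the fiber of $\Phi$ through each $\theta^{(k)}$ is a single point. \hfill$\blacksquare$

To show that $\psi$ is affine, we examine its poles. A \emph{place} of the field $\C(\eta_1,\dots,\eta_r)$ is one of the following valuations $\nu$, with an element $\tau$ of valuation one and a number $e_0$:
\begin{itemize}
\item a finite place: $\tau$ is an irreducible polynomial, $\nu$ is the order of vanishing along $\tau=0$, and $e_0=0$;
\item the infinite place: $\nu=-\deg$, $\tau=1/\eta_1$, and $e_0=1$.
\end{itemize}
In both cases, $\cO=\{f:\nu(f)\ge0\}$ is a discrete valuation ring. A rational function $f$ is a polynomial of degree at most $j$ if and only if $\nu(f)\ge-je_0$ at all places. Let
\begin{equation*}
e=\max\{0,-\nu(\psi_1),\dots,-\nu(\psi_r)\}.
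\end{equation*}
Then $\psi$ is affine if and only if $e\le e_0$ at all places.

\begin{lemma}
\label{lem:trace}
Suppose that the forms $\tr\Atop(\theta)^j$, $j=1,\dots,s$, have no common zero other than $0$. If $\tr A(\psi)^j$ is a polynomial of degree at most $j\delta$ for each $j\le s$, then $\psi$ is affine.
\end{lemma}

\textbf{Proof:} Suppose $e>e_0$ at some place, and let $\bar\psi\ne0$ be the reduction of $\tau^e\psi$ modulo $\tau$. The function $\tau^{j\delta e}\tr A(\psi)^j$ has positive valuation and reduces to $\tr\Atop(\bar\psi)^j$. Thus the forms have a nonzero common zero over the residue field. By the Nullstellensatz, they have one over $\C$, a contradiction. \hfill$\blacksquare$

For $r>n$, nilpotent directions always exist, and $\psi$ could have poles along them. The next lemma shows that, for a generic family, such a pole would force a \emph{zero} of the Jacobian of $\psi$.

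\begin{lemma}
\label{lem:jac}
Let the coefficients of $\Theta$ be algebraically independent over $\Q$, and suppose that
\begin{equation}
r+2\le\delta\mu,\qquad \mu\coloneqq\tfrac12n(n+1)+2n\min(m,p). \label{eq:mu}
\end{equation}
Let $\psi$ be a dominant rational map such that $\Theta(\psi(\eta))$ is similar over $\C(\eta)$ to a family $\Theta'(\eta)$. Then $\psi$ is affine.
\end{lemma}

\textbf{Proof:} Let $J=\det(\partial\psi/\partial\eta)$, which is nonzero. At a place with $e\le e_0$, all entries of $\partial\psi/\partial\eta$ lie in $\cO$, so $\nu(J)\ge0$. We show that $\nu(J)>0$ at every place with $e>e_0$. Then $J$ has no poles and is a nonzero constant. Consequently no such place exists.

Fix a place with $e>e_0$ and an index $j$ with $\nu(\psi_j)=-e$. Put $X=\Theta(\psi)$.

\emph{Step 1: Differentiating in the coefficients.} Let $s_1,\dots,s_q\in\C$ be the entries of the coefficient of $\theta_j^\delta$ in $\Theta$. By algebraic independence, for each $i$ there is a derivation $\partial_{s_i}$ of $\C$ that maps $s_i$ to $1$ and all other coefficients of $\Theta$ to $0$. Here we use that derivations extend to any field extension in characteristic zero. Extend $\partial_{s_i}$ to $\C(\eta)$ by $\partial_{s_i}\eta=0$, and define the row vector
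\begin{equation*}
\mathrm df=(\partial_{\eta_1}f,\dots,\partial_{\eta_r}f,\partial_{s_1}f,\dots,\partial_{s_q}f).
\end{equation*}
Let $\omega$ be the determinant with rows $\mathrm d\psi_1,\dots,\mathrm d\psi_r$ and $\mathrm dX_1,\dots,\mathrm dX_q$, where the $X_i$ are the entries of $X$. Modulo the first $r$ rows, $\mathrm dX_i=\psi_j^\delta\,\mathrm ds_i$. Therefore $\omega=\psi_j^{\delta q}J$ and
\begin{equation}
\nu(\omega)=\nu(J)-\delta eq. \label{eq:omega}
\end{equation}

At a finite place, let $\Omega=\cO^{r+q}+\cO\,\mathrm d\tau/\tau$ and $\kappa=-1$. At the infinite place, let $\Omega=(\tau\cO)^r\times\cO^q$ and $\kappa=r$. In both cases,
\begin{equation}
\nu(f)\ge l\ \Longrightarrow\ \mathrm df\in\tau^l\Omega . \label{eq:df}
\end{equation}
At a finite place this is the product rule. At infinity, it holds because $\partial_{\eta_i}$ lowers the degree and $\partial_{s_i}$ does not raise it. Moreover, every determinant with rows in $\Omega$ has valuation at least $\kappa$.

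\emph{Step 2: Adapted coordinates.} Write $X=S\cdot\Theta'$ and take a Smith form $S=U\diag(\tau^{w_1},\dots,\tau^{w_n})U'$ with $U,U'\in GL_n(\cO)$ and integers $w_a$. Let $Z=U^{-1}\cdot X=(Z_A,Z_B,Z_C)$. Index its $q$ entries by their row $a$ and column $b$, and give the input and output indices the weight $w=0$.

The entries of $X$ have valuation at least $-\delta e$, so the same holds for $Z$. The entries of $\Theta'$ have valuation at least $-\delta e_0$, so also $\nu(Z_{ab})\ge w_a-w_b-\delta e_0$. With $g=\delta(e-e_0)>0$, this gives
\begin{equation}
\nu(Z_{ab})\ge c_{ab}-\delta e,\qquad c_{ab}\coloneqq(g+w_a-w_b)_+ . \label{eq:Z}
\end{equation}
The entries of $\Xi=U^{-1}\mathrm dU$ lie in $\Omega$. The product rule yields $\mathrm dX=U\cdot Y$ with
\begin{equation*}
Y=\mathrm dZ+(\Xi Z_A-Z_A\Xi,\ \Xi Z_B,\ -Z_C\Xi).
\end{equation*}
The action of $U$ is invertible over $\cO$. Hence replacing $\mathrm dX$ by $Y$ does not change $\nu(\omega)$.

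\emph{Step 3: Estimating the determinant.} Let
\begin{equation*}
\Omega'=\Omega+\sum_{a,b=1}^n\cO\,\tau^{-(w_a-w_b)_+}\,\Xi_{ab}.
\end{equation*}
For every state index $l$, we have $c_{ab}\le(w_a-w_l)_++c_{lb}$ and $c_{ab}\le c_{al}+(w_l-w_b)_+$. Together with (\ref{eq:df}) and (\ref{eq:Z}), this shows that $Y_{ab}\in\tau^{c_{ab}-\delta e}\Omega'$. Also $\mathrm d\psi_i\in\tau^{-e}\Omega'$.

When a determinant with rows in $\Omega'$ is expanded multilinearly, each additional generator occurs at most once in a nonzero term. Such a determinant thus has valuation at least $\kappa-W$, where $W=\sum_{1\le a<b\le n}|w_a-w_b|$. With (\ref{eq:omega}), we obtain
\begin{equation}
\nu(J)\ge\kappa-re+\sum_{a,b}c_{ab}-W. \label{eq:J}
\end{equation}
In the block $Z_A$, we have $c_{aa}=g$ and $c_{ab}+c_{ba}\ge g+|w_a-w_b|$ for $a\neq b$. Row $a$ of $Z_B$ and column $a$ of $Z_C$ together contribute
\begin{equation*}
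m(g+w_a)_++p(g-w_a)_+\ge2g\min(m,p).
\end{equation*}
Hence $\sum c_{ab}-W\ge\mu g$. By (\ref{eq:J}) and (\ref{eq:mu}),
\begin{equation*}
\nu(J)\ge\begin{cases}(\delta\mu-r)e-1>0&\text{at a finite place},\\(\delta\mu-r)(e-1)>0&\text{at infinity},\end{cases}
\end{equation*}
as claimed. \hfill$\blacksquare$

\subsection{Recovering the state coordinates}
We now use the places of $\C(\theta)$. Let $\Theta$ be minimal over this field. At each place, $(\tilde A,\tilde B,\tilde C)=\tau^{\delta e_0}\Theta$ has entries in $\cO$. Define
\begin{align*}
\Lambda^-&=\textstyle\sum_{j=0}^{n-1}\tilde A^j\tilde B\,\cO^m,\\
\Lambda^+&=\{x\in\C(\theta)^n:\tilde C\tilde A^jx\in\cO^p\text{ for }0\le j<n\}.
\end{align*}
By minimality, both are lattices, i.e., free $\cO$-modules of rank $n$.

\begin{lemma}
\label{lem:lattice}
Let $\mathcal T$ be the set of $T\in GL_n(\C(\theta))$ for which $T\cdot\Theta$ is a family.
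\begin{itemize}
\item[(a)] If $\Lambda^-=\cO^n$ at all places, or $\Lambda^+=\cO^n$ at all places, then every $T\in\mathcal T$ is constant.
\item[(b)] Under Assumption~\ref{ass:spec}, $\mathcal T$ is finite up to constant left factors.
\end{itemize}
\end{lemma}

\textbf{Proof:} For $T\in\mathcal T$, the triple $T\cdot(\tilde A,\tilde B,\tilde C)$ has entries in $\cO$. Thus $\Lambda=T^{-1}\cO^n$ is $\tilde A$-invariant, contains $\tilde B\cO^m$, and satisfies $\tilde C\Lambda\subseteq\cO^p$. It follows that
\begin{equation}
\Lambda^-\subseteq\Lambda\subseteq\Lambda^+. \label{eq:sandwich}
\end{equation}
In case (a), $T$ or $T^{-1}$ therefore has no poles and is constant.

For (b), note that $\Lambda^-=\Lambda^+=\cO^n$ at all but finitely many places. Indeed, this holds wherever fixed nonzero maximal minors of the controllability and observability matrices are units.

At any place, the ring $\cO[\tilde A]$ is normal. At a finite place, it is a localization of $\C[z,\theta]/(\chi)$. This ring is normal by Serre's criterion, because the hypersurface $\chi=0$ is regular in codimension one. At infinity, the characteristic polynomial of $\tilde A$ has unit discriminant, since $\Atop$ has generically distinct eigenvalues. Hence $\cO[\tilde A]$ is a finite product of Dedekind domains.

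Since $A$ has distinct eigenvalues, $\C(\theta)^n$ is free of rank one over $\C(\theta)[A]$. The invariant lattices thus correspond to fractional ideals. By unique factorization of ideals, only finitely many of them satisfy (\ref{eq:sandwich}). So there are finitely many possibilities for the collection of all lattices $\Lambda$. If $T$ and $T'$ have the same collection, then $T'T^{-1}$ has no poles and is constant. \hfill$\blacksquare$

\begin{lemma}
\label{lem:generic}
Let $r<d$ and let the coefficients of $\Theta$ be algebraically independent over $\Q$. Then Assumptions~\ref{ass:inj} and~\ref{ass:spec} hold. At all places, $\Lambda^-=\cO^n$ if $m\ge2$, and $\Lambda^+=\cO^n$ if $p\ge2$.
\end{lemma}

\textbf{Proof:} All conditions are defined over $\Q$, so it suffices to verify them for generic $\Theta$.

For $\theta\ne\theta'$, the pair $(\Theta(\theta),\Theta(\theta'))$ is a surjective linear function of the coefficients. Pairs of similar minimal triples have codimension $d$. The tuples $(\Theta,\theta,\theta')$ that give such a pair therefore form a set of dimension $M+2r-d<M+r$. Its projection misses the generic $(\Theta,\theta)$. This proves Assumption~\ref{ass:inj}.

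By Sard's theorem, for a generic constant term of $A$, the map $(z,\theta)\mapsto zI-A(\theta)$ is transversal to the manifolds of matrices of fixed rank. The gradient of $\chi$ is then nonzero where the corank is one, and higher corank occurs in codimension at least four. Since a generic matrix has distinct eigenvalues, Assumption~\ref{ass:spec} follows.

By the Hautus test, uncontrollable pairs have codimension at least $m$. For generic $\Theta$, the same holds for the set of $\theta$ at which $\Theta(\theta)$ is uncontrollable. If $m\ge2$, no irreducible polynomial therefore divides all maximal minors of the controllability matrix, and $\Lambda^-=\cO^n$ at finite places. At infinity, $(\tilde A,\tilde B)$ reduces to the part of degree $\delta$ of $(A,B)$, which is generically controllable. The claim for $\Lambda^+$ is dual. \hfill$\blacksquare$

\subsection{Proofs of the theorems}
By Chevalley's theorem, the complex fleets for which every complex solution of (\ref{eq:cal}) returns the true triples form a constructible set. The same is true for fixed $\Theta$. A Zariski dense constructible set contains a nonempty Zariski open set, and hence the generic real point. For uniqueness, it thus suffices to consider algebraically independent values.

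\textbf{Proof of Theorem~\ref{thm:struct}:} Choose finitely many representatives of $\mathcal T$ by Lemma~\ref{lem:lattice}(b). Let $F$ be the field generated by their coefficients and those of $\Theta$. Let the coordinates of all $\theta^{(k)}$ be algebraically independent over $F$, and consider a solution of (\ref{eq:cal}) with $P=2$.

Since $\Theta'$ has $M<K$ coefficients, Lemma~\ref{lem:finite} gives $\pi\circ\Theta'=\pi\circ\Theta\circ\psi$. Thus $\Theta'$ and $\Theta(\psi)$ are similar over $\C(\eta)$. By Assumption~\ref{ass:nil} and Lemma~\ref{lem:trace} with $s=n$, the map $\psi$ is affine. Replacing $\Theta'$ by $\Theta'\circ\psi^{-1}$, we get $\eta^{(k)}=\theta^{(k)}$ and $\Theta'=T\cdot\Theta$ with $T\in\mathcal T$.

Up to a constant left factor, $T$ is defined over $F$, so it is regular and invertible at every $\theta^{(k)}$. By (\ref{eq:proto}) and minimality, $T(\theta^{(1)})=T(\theta^{(2)})=I$. A rational function over $F$ that takes equal values at two independent generic points is constant. Hence $T=I$. \hfill$\blacksquare$

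\textbf{Proof of Theorem~\ref{thm:main}:} (i) Let the coefficients of $\Theta$ be algebraically independent over $\Q$. From $|m-p|\le\delta n/2$, we obtain
\begin{equation*}
\delta\mu>n|m-p|+2n\min(m,p)=d>r,
\end{equation*}
so (\ref{eq:mu}) holds. By Lemma~\ref{lem:generic}, the preceding proof applies with Lemma~\ref{lem:jac} in place of Lemma~\ref{lem:trace}. Thus $P^\star\le2$. If $m+p\ge3$, then $T$ is constant by Lemmas~\ref{lem:lattice}(a) and~\ref{lem:generic}, and one prototype suffices.

Clearly $P^\star\ge1$, since a constant similarity maps families to families. If $m=p=1$, the family $(A^\top,C^\top,B^\top)$ has the same Markov parameters as $\Theta$. A constant similarity $S$, determined by $\Sigma_1$, makes it agree with $\Theta$ at the first unit. Agreement at the second unit would require $SC_2^\top=B_2$, which fails for generic $(\Sigma_1,\Sigma_2)$. Hence $P^\star=2$ in this case.

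Both the data in (\ref{eq:cal}) and the triples $\Sigma_k$ are polynomial in $(\Theta,\theta^{(1)},\dots,\theta^{(K)})$. We have shown that the triples are constant on the generic complex fiber of the data map. In characteristic zero, they are therefore rational functions of the data. The denominators do not vanish at a generic fleet.

(ii) Let $P<\binom{r+\delta}{\delta}$. By genericity, some polynomial $f$ of degree at most $\delta$ vanishes at $\theta^{(1)},\dots,\theta^{(P)}$ and equals $1$ at $\theta^{(K)}$. For $S\ne I$ close to $I$, let
\begin{equation*}
\Theta'(\theta)=\Theta(\theta)+f(\theta)\,(S\cdot\Sigma_K-\Sigma_K).
\end{equation*}
This family reproduces the prototypes and replaces $\Sigma_K$ by $S\cdot\Sigma_K\ne\Sigma_K$. Near each remaining $\Sigma_k$, the image of $\pi$ is a manifold of dimension $d$, and $\pi\circ\Theta$ has rank $d$ at $\theta^{(k)}$. The implicit function theorem yields $\eta^{(k)}$ with $\pi(\Theta'(\eta^{(k)}))=\pi(\Sigma_k)$. So the fleet is not calibrated.

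(iii) Near $\theta^{(K)}$, the map $\pi\circ\Theta$ has constant rank $d$, whereas $\Theta$ has rank $\min(r,q)>d$. Hence $\Theta$ is not constant on the real fiber of $\pi\circ\Theta$ through $\theta^{(K)}$. Unless $P=K$, moving along this fiber gives a wrong solution with $\Theta'=\Theta$. \hfill$\blacksquare$

\subsection{Computing the calibration}
Problem (\ref{eq:cal}) is a large polynomial system. For few parameters and more units, its nonlinear part can be made independent of $n$.

\begin{theorem}
\label{thm:alg}
Let $m+p\ge3$, $r<n$, $P=1$ and $K\ge n\max(m,p)\binom{r+n\delta}{r}$. For a generic fleet, $T_1,\dots,T_K$ can be computed by solving at most $K$ polynomial systems whose size depends only on $r$ and $\delta$, followed by linear algebra on matrices of size polynomial in $n$, $m$, $p$ and $K$.
\end{theorem}

\textbf{Proof:} As above, it suffices to consider algebraically independent values. Let $\Phi(\theta)=(\tr A(\theta)^j)_{j=1}^{r+1}$. Its values at the units are known, because traces are invariant under similarity. Since $r+1\le n$, these traces are algebraically independent functions of a matrix. The dimension count in Lemma~\ref{lem:generic}, with $r+1$ in place of $d$, shows that $\Phi$ is generically injective. The forms $\tr\Atop^j$, $j\le r+1$, have no nonzero common zero. Indeed, this condition is Zariski open and holds for $\Atop=\diag(\theta_1^\delta,\dots,\theta_r^\delta,0,\dots,0)$.

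Let $\Phi'_j$ be unknown real polynomials of degree at most $j\delta$. Their total number $M_0<K$ of coefficients depends only on $r$ and $\delta$. Solve $\Phi'(\eta^{(k)})=\Phi(\theta^{(k)})$, $k\le M_0+1$, for $\Phi'$ and real $\eta^{(k)}$. Lemmas~\ref{lem:finite} and~\ref{lem:trace} give $\Phi'=\Phi\circ\psi$ with $\psi$ affine and invertible. It is real, as it maps real affinely spanning points to real points. For each further unit, the same equation has the unique solution $\eta^{(k)}=\psi^{-1}(\theta^{(k)})$. Degrees are unchanged by $\psi$, so we may now treat the $\theta^{(k)}$ as known.

Assume $m\ge2$, and transpose all triples otherwise. Let $R(\theta)=[B\ AB\ \cdots\ A^{n-1}B]$, and let $\hat R_k=T_k^{-1}R(\theta^{(k)})$ be the known controllability matrix of $\hat\Sigma_k$. Consider polynomial rows $h=(h_0,\dots,h_{n-1})$, where $h_j$ has $m$ entries of degree at most $(j+1)\delta$. They form a space of dimension at most $K$. Impose the linear conditions
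\begin{equation}
h(\theta^{(k)})\in\operatorname{rowspan}\hat R_k,\qquad k\le K. \label{eq:lin}
\end{equation}
Each generic unit lowers the dimension of the solution space, until all remaining $h$ satisfy $h(\theta)\in\operatorname{rowspan}R(\theta)$ for generic $\theta$. Hence every solution of (\ref{eq:lin}) is $h=\ell R$ for a rational row $\ell$. The degree bounds say that $\ell\Lambda^-\subseteq\cO$ at all places. By Lemma~\ref{lem:generic}, $\ell$ is constant. Conversely, every constant $\ell$ gives a solution.

Stacking a basis of the solution space thus yields $SR(\theta)$ with a constant invertible $S$. The identity $SR(\theta^{(k)})=ST_k\hat R_k$ determines $ST_k$, and the prototype determines $S$. \hfill$\blacksquare$

\begin{remark}
The rational function in Theorem~\ref{thm:main}(i) is locally Lipschitz. Sufficiently small errors of size $\varepsilon$ in the Markov parameters and the prototype matrices therefore cause errors $O(\varepsilon)$ in all $\Sigma_k$. The constant depends on the fleet and may be large.
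\end{remark}

\begin{remark}
The units may also be operating points of one LPV system. Under the conditions of Theorem~\ref{thm:main}(i) with $m+p\ge3$, the proof shows that the frozen transfer functions determine $\Theta$ up to a constant similarity and an affine change of $\theta$. The scheduling variable need not be measured.
\end{remark}

\section{Illustrative Example}
\label{sec:example}
Consider a chain of $n$ compartments that is fed and measured at its first compartment. Let all $n$ leak rates vary from unit to unit:
\begin{equation*}
A(\theta)=G-\diag(\theta),\qquad B=C^\top=[1\ 0\ \cdots\ 0]^\top,
\end{equation*}
where $G$ is tridiagonal with nonzero sub- and superdiagonal entries. Here $r=n$ and $\delta=1$.

Every $\Theta(\theta)$ is minimal, and its transfer function is the continued fraction
\begin{equation*}
\cfrac{1}{z-G_{11}+\theta_1-\cfrac{G_{12}G_{21}}{z-G_{22}+\theta_2-\cdots}} .
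\end{equation*}
This determines $\theta_1,\theta_2,\dots$ successively, so Assumption~\ref{ass:inj} holds. The derivative $\partial\chi/\partial\theta_1$ is the characteristic polynomial of the chain without its first compartment. By the three-term recurrence, it has no common zero with $\chi$. Since $\Atop=-\diag(\theta)$, Assumptions~\ref{ass:spec} and~\ref{ass:nil} hold as well.

By Theorem~\ref{thm:struct} and Proposition~\ref{prop:rges}, two prototypes in a fleet of more than $n(n+1)(n+2)$ generic units give RGES estimates of all compartment contents of all units. The scheme is not told that the plant is a chain, or which entries vary. Fitting the affine family to prototypes alone would take $n+1$ of them.

\section{Conclusion}
\label{sec:conclusion}
We showed that the state measurements required by data-based MHE can be shared across a fleet of different systems. For a generic and sufficiently large polynomial fleet with $|m-p|\le\delta n/2$, two prototypes suffice exactly when $r<n(m+p)$, and then one suffices unless $m=p=1$. The stability guarantee assumes minimal units and noise-free offline data, and the calibration, unlike the online estimator, works with realizations. Open questions include the least number of units, the conditioning of the calibration, and efficient computation when $r$ grows with $n$.

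\end{document}
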